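\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Convergence and Incentive Compatibility\\
for Inference Aided Crowdsourcing Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The crowdsourcing mechanism of Hu, Liang, Liu and Zhang pays workers for
agreeing with labels drawn from a Bayesian posterior. Its guarantees rest on a
convergence theorem: with $M$ tasks, each worker's accuracy is estimated within
$O(1/\sqrt{\delta M})$ with probability $1-\delta$. We give a short proof of
this rate, using one change of measure and one contraction. The theorem is
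false as printed, because a truthful majority is not enough, so the statement
we prove is a corrected one. For a non-degenerate crowd in which nobody is
worse than chance, the original hypothesis suffices. For other crowds, a sum of
log-odds must replace the head count, and we give a converse. The one step and
long term incentive compatibility theorems then follow under their original
inequalities, for $M$ large in terms of the other constants.
\end{abstract}

\section{Introduction}
A data requester who buys labels from a crowd usually has no ground truth to
check them against. Hu \textit{et al.}~\cite{hu} proposed to score workers
against labels inferred from all the reports, and to let a reinforcement
incentive learning (RIL) algorithm choose the scale of the payments. Their
central theorem states that the inferred accuracies converge to the real ones.
Both of their incentive compatibility (IC) theorems are deduced from it.

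The proof in \cite{hu} bounds the number of wrong labels in a posterior sample.
This route has two drawbacks. Firstly, it takes twenty auxiliary lemmas, on
binomial sums and the asymptotics of beta integrals. Secondly, it treats the
random normalizing constant of the posterior as deterministic. That step
changes the answer: the hypotheses can all hold while a worker of accuracy
$0.9$ receives an estimate converging to $0.82$.

In this paper, we do not count wrong labels. The high level idea is to compare
two tables, one recording which reports agree with the truth, and one recording
which agree with the sample. A change of measure shows that both look like
tables of independent coins. They differ only in the signs of their columns,
and a statistic that ignores those signs determines the biases of the coins up
to one global sign. Hence the two tables have nearly the same row averages, up
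to that sign, whose posterior odds are an explicit product.

We make the following contributions: (1) We prove the corrected convergence
theorem with no external tool beyond the inequalities of Hoeffding and Bennett
(Appendices A and B). (2) We deduce both IC theorems. Where \cite{hu} compares
approximate utilities, we obtain an exact best response, provided the worker's
accuracy is bounded away from $1$. (3) We show by counterexamples that neither
of our two changes to the convergence theorem can be omitted.

\section{Related Work}
Three lines of literature bear on our proof.

\emph{Peer Prediction:} Dasgupta and Ghosh \cite{dg} elicit effort by comparing
workers' reports across tasks. The mechanism studied here, and the reduction of
its IC to the convergence of inference, are due to Hu \textit{et
al.}~\cite{hu}. Dong \textit{et al.}~\cite{dong} develop the approach
empirically. We know of no other proof of the theorems in \cite{hu}.

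\emph{Inference method:} The labels follow the one-coin model of Dawid and
Skene \cite{ds}. The closest rigorous result we know is by Gao and Zhou
\cite{gz}, who obtain parametric rates for the accuracies estimated by a
projected EM algorithm. Our quantity $V$ below is essentially their measure of
collective wisdom. Bonald and Combes \cite{bc} give minimax bounds, and show
that the magnitudes and the global sign of the workers' biases pose separate
difficulties. Neither paper analyzes the posterior. The statistic we use is one
round of iterated weighted majority voting \cite{ly}, a relative of Lloyd's
algorithm \cite{lz}. Pairing a contraction for expectations with a sampling
error bound is familiar from the analysis of EM \cite{bwy}.

\emph{Bayesian asymptotics:} Our change of measure combines two standard ideas.
One is the method of types, together with the pointwise lower bound for
mixtures used in universal coding \cite{ct}. The other is that a posterior
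neglects sets of sufficiently small prior mass \cite{bsw}. The global sign is
an instance of label switching \cite{stephens}.

\section{Problem Formulation}
There are $M$ tasks and $N\ge3$ workers. The true labels
$\mathcal L(j)\in\{-1,+1\}$ are independent, and equal $-1$ with probability
$\PP_0$. Worker $i$ reports $L_i(j)$, which equals $\mathcal L(j)$ with
probability $\PP_i$, independently of the true labels and of all other errors.
We call $\PP_i$ the worker's probability of being correct (PoBC). A dummy
worker with $L_0(j)=-1$ for all $j$ has PoBC $\PP_0$, which lets us treat
$i=0,\dots,N$ together. Put
\[
n=N+1,\qquad \mu_i=2\PP_i-1,\qquad V={\sum}_{i=0}^N\mu_i^2,\qquad
K=n\log(M+1).
\]

We work in the setting of the proofs in \cite[Appendices B and C]{hu}. Every
worker labels every task. The prior is uniform for $\PP_0$ and
$\mathrm{Beta}(2,1)$ for each other $\PP_i$. Averages over Gibbs samples are
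identified with posterior expectations, so the mixing of the sampler is not
considered.

Let $\tilde{\mathcal L}$ be a posterior sample of the labels, and define two
$n\times M$ sign matrices by
\[
X_{ij}=L_i(j)\,\mathcal L(j),\qquad Y_{ij}=L_i(j)\,\tilde{\mathcal L}(j).
\]
For a sign matrix $x$, let $x_j$ be its $j$-th column,
$\bar x=M^{-1}\sum_jx_j$ its vector of row averages, and $k_i=k_i(x)$ the
number of entries $+1$ in row $i$. Let $[x]$ be the set of matrices obtained
from $x$ by negating any set of columns. For $\theta\in[-1,1]^n$, let
$q_\theta$ be the law of a matrix of independent signs with mean $\theta_i$ in
row $i$. Then $X\sim q_\mu$, and the posterior of \cite{hu} reads, for
$y\in[X]$,
\begin{equation}\label{post}
\Pr(Y=y\mid X)=\frac{m(y)}{m([X])},\qquad
m(y)=B(k_0+1,M-k_0+1)\prod_{i=1}^N2B(k_i+2,M-k_i+1).
\end{equation}
Here $B$ is the beta function, and $m$ is the average of $q_\theta$ over the
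prior. The estimates are $\tilde\PP_0=(\E[k_0(Y)\mid X]+1)/(M+2)$ and
$\tilde\PP_i=(\E[k_i(Y)\mid X]+2)/(M+3)$ for $i\ge1$. In both cases,
\begin{equation}\label{est}
\tilde\PP_i=\tfrac12+\tfrac12\E[\bar Y_i\mid X]+O(1/M).
\end{equation}

Asymptotic notation refers to $M\to\infty$, with $N$ and the PoBCs allowed to
depend on $M$. Our statements hold along every sequence of instances satisfying
their hypotheses. In particular, they are uniform in the choice of a worker and
of that worker's strategy.

\section{Convergence of Bayesian Inference}
Write $\hat\PP_i=\max\{\PP_i,1-\PP_i\}$. Theorem 1 of \cite{hu} asserts, for
each $i$, that $|\tilde\PP_i-\PP_i|\le O(1/\sqrt{\delta M})$ with probability
at least $1-\delta$. Its hypotheses are that $M\gg1$, that more workers have
PoBC above $1/2$ than below, and that
\begin{equation}\label{size}
{\prod}_{i=0}^N(2\hat\PP_i)^2\ge M.
\end{equation}
We make two changes, both justified in Section~\ref{counter}.

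The first change makes ``$M\gg1$'' precise. We call the crowd
\emph{non-degenerate} if
\begin{equation}\label{nondeg}
\log K+K/\sqrt M=o(V).
\end{equation}
Since \eqref{size} gives $4^n\ge M$, it makes the left side of \eqref{nondeg}
$o(n)$. Thus \eqref{nondeg} is automatic if the PoBCs, or any fixed positive
fraction of them, stay a fixed distance from $1/2$. The constants in
\cite{hu} also depend on this distance, through terms $\log(2\hat\PP_i-1)$.

The second change weighs workers instead of counting them. Let
$\logit p=\log\frac p{1-p}$, fix any $\kappa\in(0,0.1]$, and define
\[
\Lambda=\sum_{i=1}^N\lambda(\PP_i),\qquad
\lambda(p)=\begin{cases}\logit\min\{p,1-\kappa\}&p\ge\kappa,\\
-\log(M+1)&p<\kappa.\end{cases}
\]
On $[\kappa,1-\kappa]$ the weight $\lambda$ is simply the log-odds.

Fix $\epsilon\in(0,1]$. We say that $y\in[X]$ is \emph{aligned} if
$\ip\mu{\bar y}>0$ and $\|\bar y-\bar X\|_\infty\le\epsilon/\sqrt M$, and
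\emph{reversed} if $-y$ is aligned. The main step is the following lemma.

\begin{lemma}\label{main}
For a non-degenerate crowd and large $M$, the matrix $Y$ is aligned or reversed
with probability at least $1-e^{-K}$.
\end{lemma}

The proof is in Appendix A. Comparing the posterior weights of $y$ and $-y$
then gives the theorem; see Appendix B.

\begin{theorem}[Convergence]\label{conv}
Assume \eqref{size} and \eqref{nondeg}. Let $\rho=C_\kappa K/\sqrt M$, for a
suitable constant $C_\kappa$.
\begin{enumerate}
\item[(a)] If $\Lambda\ge\frac12\log M+\rho-O(1)$, then
$\E(\tilde\PP_i-\PP_i)^2=O(1/M)$ for each $i=0,\dots,N$. Hence, for every
$\delta\in(0,1)$, we have $|\tilde\PP_i-\PP_i|\le O(1/\sqrt{\delta M})$ with
probability at least $1-\delta$.
\item[(b)] The condition in (a) holds whenever $\PP_1,\dots,\PP_N\ge1/2$.
\item[(c)] If $\PP_1,\dots,\PP_N\in[\kappa,1-\kappa]$ and
$\frac12\log M-\Lambda-\rho\to\infty$, then
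$\sqrt M\,|\tilde\PP_i-\PP_i|\to\infty$ in probability for each $i$ with
$|\mu_i|\ge\kappa$.
\end{enumerate}
\end{theorem}

Suppose that $N=O(\sqrt M/\log M)$, so that $\rho=O(1)$, and that the workers'
PoBCs stay away from $0$, $1/2$ and $1$. Then (a) and (c) match: under
\eqref{size}, the rate claimed in \cite{hu} holds \emph{if and only if}
$\prod_{i=1}^N\PP_i/(1-\PP_i)=\Omega(\sqrt M)$.

\section{Theoretical Analysis on Incentive Compatibility}
We recall the game in \cite{hu}. On each task, worker $i$ exerts high effort
with probability $\mathsf{eft}$. High effort costs $c_{i,H}>0$ and yields the
true label with probability $\PP_{i,H}>1/2$; low effort is free and yields a
fair coin. The worker reports the observation with probability $\mathsf{rpt}$,
and its negation otherwise. Thus
\begin{equation}\label{strategy}
\mu_i=\mathsf{eft}\,(2\,\mathsf{rpt}-1)(2\PP_{i,H}-1).
\end{equation}
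The payment for task $j$ is $a\,[\Pr(Y_{ij}=1\mid X)-1/2]+b$, where $a$ is the
scaling factor. Utility is expected payment minus expected cost. We call the
strategy $\mathsf{eft}=\mathsf{rpt}=1$ \emph{honest}.

The hypotheses below are those of \cite[Theorem 2]{hu}, with an arbitrarily
small fixed margin $\kappa$ in the strict inequalities.

\begin{theorem}[One Step IC]\label{one}
Suppose that $\prod_{k=1}^N(2\PP_{k,H})^2\ge M$, and that every worker $k$ has
$\PP_{k,H}\ge1/2+\kappa$ and $c_{k,H}/(\PP_{k,H}-1/2)\le(1-\kappa)a$. Let all
workers other than $i$ be honest. Then any strategy that lowers worker $i$'s
PoBC by $d$ loses at least $aM(\kappa d-o(1))$ against honesty. If also
$\PP_{i,H}\le1-\kappa$, then for $M\ge M_0(\kappa)$ honesty is exactly the
unique utility-maximizing strategy.
\end{theorem}

In the repeated game, each step has fresh tasks. RIL picks $a$ from a finite
set $\mathcal A$, and its reward is $F(\tilde A)$ minus $\eta$ times the total
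payment. Here $\tilde A\in[0,1]$ is the estimated label accuracy and
$F:[0,1]\to\mathbb R$ is non-decreasing. RIL explores uniformly with a fixed
probability and otherwise maximizes its $Q$-function. As in \cite{hu}, we
assume that this function has been learned. That is, it is bounded and solves
\begin{equation}\label{bellman}
Q(s,a)=\E[\,\text{reward}+\gamma W(s')\mid s,a\,],
\end{equation}
where $s'$ is the next state, and $W(s')$ is the convex combination of the mean
and the maximum of $Q(s',\cdot)$ given by the exploration probability.

\begin{theorem}[Long Term IC]\label{long}
Fix $\mathcal A$, $F$, $\eta>0$ and $\gamma\in[0,1)$. Suppose that the
hypotheses of Theorem~\ref{one} hold for every $a\in\mathcal A$, and that all
workers other than $i$ are always honest. For large $M$, the greedy action is
$\min\mathcal A$ in every state, whatever worker $i$ does. Hence always being
honest maximizes worker $i$'s discounted utility, exactly if
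$\PP_{i,H}\le1-\kappa$, and up to $o(1)$ per task otherwise.
\end{theorem}

The proofs are in Appendices C and D. Theorem 3 of \cite{hu} assumes one more
inequality, which holds automatically for large $M$ when $\mathcal A$, $F$,
$\eta$ and $\gamma$ are fixed. We make no claim when these parameters vary
with $M$.

\section{Counterexamples}\label{counter}
In both examples $\PP_0=1/2$, and all printed hypotheses of
\cite[Theorem 1]{hu} hold.

\subsection{A Truthful Majority Is Not Enough}
Let $k=\lceil\log M\rceil$. Take $k+1$ workers with PoBC $0.9$ and $k$ workers
with PoBC $0.1$. Then \eqref{size} and \eqref{nondeg} hold, $\Lambda=\log9$ and
$\rho\to0$. By Lemma~\ref{main} and Lemma~\ref{sign} below, the posterior
probability of being reversed tends to $1/10$. By Eqn.~\eqref{decomp}, each
truthful worker's estimate tends in probability to $0.9-0.1\cdot0.8=0.82$.

The discrepancy arises in \cite[Appendix B.2]{hu}, where the denominator of the
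posterior is replaced by a constant before averaging over the reports. Each
truthful worker then appears to contribute a factor of order $M$ to the odds
against reversal. The real factor is about $\PP_i/(1-\PP_i)$.

\subsection{Some Non-degeneracy Is Needed}
Let $N-1=\lceil M^2\log M\rceil$, let $\mu_i=M^{-2}$ for $i\ge2$, and let
$\PP_1$ be either $0.6$ or $0.9$. Every worker is better than chance, and
\eqref{size} holds because $(1+M^{-2})^2\ge e^{M^{-2}}$. The Kullback--Leibler
divergence of the law of $X$ from its law when $\mu_2=\dots=\mu_N=0$ is at most
$M(N-1)M^{-4}\to0$. Under the latter law the reports are independent fair
coins, whatever $\PP_1$ is. By Pinsker's inequality, the two values of $\PP_1$
give laws of the reports at total variation distance $o(1)$. So no estimator of
$\PP_1$ is consistent for both.

\section{Conclusion}
A posterior sample reproduces every worker's empirical accuracy to within
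$o(1/\sqrt M)$, up to a global sign governed by the workers' total log-odds.
This fact has a short proof, and it yields the corrected convergence theorem
and both IC theorems. Like the analysis in \cite{hu}, ours concerns the exact
posterior and a learned $Q$-function, and not the time needed to compute them.

\begin{thebibliography}{99}
\bibitem{bwy} S.~Balakrishnan, M.~J. Wainwright and B.~Yu. Statistical
guarantees for the EM algorithm: From population to sample-based analysis.
\emph{Annals of Statistics}, 45(1), 2017.
\bibitem{bsw} A.~Barron, M.~J. Schervish and L.~Wasserman. The consistency of
posterior distributions in nonparametric problems. \emph{Annals of Statistics},
27(2), 1999.
\bibitem{bc} T.~Bonald and R.~Combes. A minimax optimal algorithm for
crowdsourcing. In \emph{NIPS}, 2017. arXiv:1606.00226.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.
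\bibitem{ct} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information
Theory}, 2nd edition, Chapters 11 and 13. Wiley, 2006.
\bibitem{dg} A.~Dasgupta and A.~Ghosh. Crowdsourced judgement elicitation with
endogenous proficiency. In \emph{WWW}, 2013.
\bibitem{ds} A.~P. Dawid and A.~M. Skene. Maximum likelihood estimation of
observer error-rates using the EM algorithm. \emph{Applied Statistics}, 28(1),
1979.
\bibitem{dong} J.~Dong, S.~Li and B.~Wang. Incentivizing an unknown crowd.
arXiv:2109.04226, 2021.
\bibitem{gz} C.~Gao and D.~Zhou. Minimax optimal convergence rates for
estimating ground truth from crowdsourced labels. arXiv:1310.5764, 2013.
\bibitem{hu} Z.~Hu, Y.~Liang, Y.~Liu and J.~Zhang. Inference aided
reinforcement learning for incentive mechanism design in crowdsourcing.
arXiv:1806.00206, 2018. Conference version, with Z.~Li, in \emph{NeurIPS},
2018. We refer to the arXiv text.
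\bibitem{ly} H.~Li and B.~Yu. Error rate bounds and iterative weighted majority
voting for crowdsourcing. arXiv:1411.4086, 2014.
\bibitem{lz} Y.~Lu and H.~H. Zhou. Statistical and computational guarantees of
Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.
\bibitem{stephens} M.~Stephens. Dealing with label switching in mixture models.
\emph{Journal of the Royal Statistical Society B}, 62(4), 2000.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof for Lemma~\ref{main}}
\subsection{Basic Tools}
We use two standard tail bounds \cite[Chapter 2]{blm}, for $t>0$. Hoeffding's
inequality says that independent signs $v_l$ and reals $c_l$ satisfy
\[
\Pr\Bigl(\sum c_l(v_l-\E v_l)\ge t\Bigr)\le
\exp\Bigl(-\frac{t^2}{2\sum c_l^2}\Bigr).
\]
Bennett's inequality implies that independent centered variables $|\xi_l|\le2$
of total variance at most $\sigma^2$ satisfy
\[
\Pr\Bigl(\Bigl|\sum\xi_l\Bigr|\ge t\Bigr)\le
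2\exp\Bigl(-\frac t4\log\Bigl(1+\frac{2t}{\sigma^2}\Bigr)\Bigr).
\]
The next lemma carries such bounds over to the posterior sample.

\begin{lemma}\label{transfer}
Let $\mathcal B_\theta$, for $\theta\in[-1,1]^n$, be sets of sign matrices.
Then each $Z\in\{X,Y,-Y\}$ satisfies
$\Pr(Z\in\mathcal B_{\bar Z})\le e^{3K}\sup_\theta q_\theta(\mathcal B_\theta)$.
\end{lemma}
\begin{proof}
The likelihood $q_\theta(y)$ is largest at $\theta=\bar y$, so
$m(y)\le q_{\bar y}(y)$. Row $i$ contributes a factor at most
$\binom M{k_i}^{-1}$ to $q_\mu(y)$. By \eqref{post}, its factor in $m(y)$ is
$\binom M{k_i}^{-1}$ times either $\frac1{M+1}$ or
$\frac{2(k_i+1)}{(M+1)(M+2)}$, both of which are at least $(M+1)^{-2}$. Hence
$q_\mu\le e^{2K}m$, and
\[
\Pr(Y=y)=\frac{q_\mu([y])}{m([y])}\,m(y)\le e^{2K}q_{\bar y}(y).
\]
The same bound holds for $-Y$, since $q_{-\theta}(-y)=q_\theta(y)$, and for
$X$, since $q_\mu(y)\le q_{\bar y}(y)$. Sum it over all $y$ with
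$y\in\mathcal B_{\bar y}$, grouping by the $(M+1)^n=e^K$ possible values of
$\bar y$.
\end{proof}

\subsection{Main Proof}
Call a probability \emph{negligible} if it is $e^{-\omega(K)}$. The factor
$e^{3K}$ in Lemma~\ref{transfer} preserves this property. By \eqref{nondeg}, we
have $V=\omega(\log K)$ and $V\sqrt M=\omega(K)$. Define the convex set
\[
H=\{\theta\in[-1,1]^n:\ip\mu\theta\ge V/2\}.
\]

\paragraph{Step 1: $\bar X$ and one of $\pm\bar Y$ lie in $H$.}
For any $\theta$, apply Hoeffding's inequality to
$\sum_js_j\ip\mu{x_j-\theta}$ for each $s\in\{\pm1\}^M$. This gives
\[
q_\theta\Bigl(\frac1M\sum_j|\ip\mu{x_j-\theta}|>\frac V4\Bigr)\le2^Me^{-MV/32},
\]
which is negligible. Use this bound directly for $X$ with $\theta=\mu$, and
through Lemma~\ref{transfer} for $Y$ with $\theta=\bar Y$. Since $Y_j=\pm X_j$,
except with negligible probability we obtain
\[
|\ip\mu{\bar Y}|+\frac V4\ \ge\ \frac1M\sum_j|\ip\mu{Y_j}|
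=\frac1M\sum_j|\ip\mu{X_j}|\ \ge\ \ip\mu{\bar X}\ \ge\ \frac{3V}4 .
\]

\paragraph{Step 2: a statistic that ignores column signs.}
For a column $v\in\{\pm1\}^n$, define $f(v)\in[-1,1]^n$ by
\begin{equation}\label{even}
v-2f(v)=v\,\sgn\ip\mu v,
\end{equation}
where $\sgn0=0$. The right side is unchanged when $v$ is negated, and $f(v)=0$
unless $\ip\mu v\le0$. Let $G(\theta)$ be the mean of $f(v)$ when $v$ is a
column drawn under $q_\theta$. If $\ip\mu\theta\ge V/4$, then Hoeffding's
inequality shows that $f(v)\ne0$ with probability at most $r=e^{-V/32}$, and so
$\|G(\theta)\|_\infty\le r$.

The map $G$ is affine in each coordinate. Thus $\partial G/\partial\theta_k$ is
half the difference between its values at $\theta_k=1$ and $\theta_k=-1$.
Changing one coordinate moves $\ip\mu\theta$ by at most $2\le V/4$, so
$\|\partial G/\partial\theta_k\|_\infty\le r$ on $H$. As $nr\le Kr\to0$, for
large $M$ we have
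\begin{equation}\label{lip}
\|G(\theta)-G(\theta')\|_\infty\le\tfrac14\|\theta-\theta'\|_\infty
\qquad(\theta,\theta'\in H).
\end{equation}

Put $\epsilon'=\epsilon/8$. For $\theta\in H$, each coordinate of $f(x_j)$ has
variance at most $r$, and Bennett's inequality gives
\begin{equation}\label{bennett}
q_\theta\Bigl(\Bigl\|\frac1M\sum_jf(x_j)-G(\theta)\Bigr\|_\infty>
\frac{\epsilon'}{\sqrt M}\Bigr)
\le2n\exp\Bigl(-\frac{\epsilon'\sqrt M}4
\log\Bigl(1+\frac{2\epsilon'}{r\sqrt M}\Bigr)\Bigr).
\end{equation}
This is negligible too. Indeed, $u\log(1+c/u)$ increases with $u$ for $c>0$, so
with $u=\min\{\sqrt M,K\}$,
\[
\sqrt M\log\Bigl(1+\frac{2\epsilon'}{r\sqrt M}\Bigr)\ge
u\log\frac{2\epsilon'}{rK}=\Bigl(\frac1{32}-o(1)\Bigr)uV=\omega(K).
\]

\paragraph{Step 3: contraction.}
Apply Lemma~\ref{transfer} to $X$, $Y$ and $-Y$, taking $\mathcal B_\theta$ to
be the event in \eqref{bennett} for $\theta\in H$, and empty otherwise. Discard
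these exceptional events and those of Step 1. Their total probability is below
$e^{-K}$ for large $M$. Choose $Z=\pm Y$ with $\bar Z\in H$. By \eqref{even},
\[
\bar X-\frac2M\sum_jf(X_j)=\bar Z-\frac2M\sum_jf(Z_j).
\]
Together with \eqref{lip}, this yields
\[
\|\bar X-\bar Z\|_\infty\le2\|G(\bar X)-G(\bar Z)\|_\infty
+\frac{4\epsilon'}{\sqrt M}
\le\frac12\|\bar X-\bar Z\|_\infty+\frac\epsilon{2\sqrt M}.
\]
Therefore $Z$ is aligned. \qed

\section{Proof for Theorem~\ref{conv}}
Let $w_+$, $w_-$ and $w_0$ be the probabilities, given $X$, that $Y$ is
aligned, reversed, or neither.

\begin{lemma}\label{sign}
With probability at least $1-16^{-n}$, we have $w_-\le e^{\rho-\Lambda}w_+$. If
$\PP_1,\dots,\PP_N\in[\kappa,1-\kappa]$, then also
$w_-\ge e^{-\rho-\Lambda}w_+$ on the same event.
\end{lemma}
\begin{proof}
Apply Hoeffding's inequality to $\ip s{\bar X-\mu}$ for each $s\in\{\pm1\}^n$.
This gives $\|\bar X-\mu\|_1\le3n/\sqrt M$, except with probability
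$2^ne^{-9n/2}\le16^{-n}$. On this event, let $y$ be aligned and put
$p_i=(k_i(y)+1)/(M+2)$. By \eqref{post} and the triangle inequality,
\[
\log\frac{m(y)}{m(-y)}=\sum_{i=1}^N\logit p_i,\qquad
\sum_{i=1}^N|p_i-\PP_i|\le\frac nM+\frac12\|\bar y-\mu\|_1\le\frac{3n}{\sqrt M}.
\]
For a large enough constant $C_\kappa$, we have
\begin{equation}\label{logit}
\logit p_i\ge\lambda(\PP_i)-\tfrac13C_\kappa\log(M+1)\,|p_i-\PP_i|.
\end{equation}
If $\PP_i<\kappa$ or $|p_i-\PP_i|>\kappa/2$, this follows from
$\logit p_i\ge-\log(M+1)$ and $\lambda\le\log(1/\kappa)$. Otherwise both points
lie in $[\kappa/2,1]$, where $p\mapsto\logit\min\{p,1-\kappa\}$ is Lipschitz
and at most $\logit p$.

Summing \eqref{logit} over $i$ gives $m(-y)\le e^{\rho-\Lambda}m(y)$. Summing
this over aligned $y$ proves the first claim. For the second, apply
\eqref{logit} to $1-p_i$ and $1-\PP_i$.
\end{proof}

Now take $\epsilon=1$. By the definition of alignment,
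$\E[\bar Y_i\mid X]=(1-2w_-)\bar X_i+O(M^{-1/2}+w_0)$. We also have
$\E(\bar X_i-\mu_i)^2\le1/M$, and Lemma~\ref{main} gives
$\E w_0\le e^{-K}\le M^{-2}$. So \eqref{est} becomes
\begin{equation}\label{decomp}
\tilde\PP_i=\PP_i-w_-\mu_i+R_i,\qquad\E R_i^2=O(1/M).
\end{equation}

\emph{Part (a).} By \eqref{size}, $16^{-n}\le M^{-2}$. Lemma~\ref{sign} then
gives $\E w_-^2\le e^{2(\rho-\Lambda)}+M^{-2}=O(1/M)$. Apply \eqref{decomp} and
Markov's inequality.

\emph{Part (b).} If $\mu_i\ge0$, then $\logit\PP_i\ge2\mu_i$ and
$\logit(1-\kappa)\ge\log9>2\mu_i$. Since $\log(1+t)\le t-t^2/4$ on $[0,1]$,
\begin{equation}\label{weight}
\lambda(\PP_i)\ge2\mu_i\ge2\log(2\PP_i)+\mu_i^2/2 .
\end{equation}
By \eqref{size}, it follows that $\Lambda\ge\log(M/4)+(V-1)/2$. This suffices,
because $\rho=o(V)$ by \eqref{nondeg}.

\emph{Part (c).} By Lemmas~\ref{main} and~\ref{sign}, with probability tending
to one, $(1+e^{\Lambda+\rho})w_-\ge w_-+w_+\ge1/2$. Hence
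$\sqrt M\,w_-\to\infty$ in probability, and \eqref{decomp} concludes the
proof. \qed

\section{Proof for Theorem~\ref{one}}
Let $h=2\PP_{i,H}-1\ge2\kappa$, and let worker $i$'s strategy give
$\mu_i=\beta\in[-h,h]$. Since $4^N\ge M$ and $V\ge4\kappa^2(N-1)$, the crowd is
non-degenerate, uniformly in $\beta$. By Lemmas~\ref{main} and~\ref{sign},
\[
\E\|\bar Y-\bar X\|_\infty^2\le\epsilon^2/M+4\,(2M^{-2}+e^{\rho-\Lambda}).
\]
By \eqref{weight}, the other workers contribute at least $\log(M/4)+(V-2)/2$ to
$\Lambda$. For large $M$, worker $i$ contributes at least $-\log(M+1)$, and at
least $0$ if $\beta\ge0$. As $\rho=o(V)$, $V\to\infty$ and $\epsilon$ is
arbitrary,
\begin{equation}\label{ltwo}
\E\|\bar Y-\bar X\|_\infty^2=
\begin{cases}o(1)&\text{uniformly for }\beta\in[-h,h],\\
o(1/M)&\text{uniformly for }\beta\in[0,h].\end{cases}
\end{equation}

Put $g(\beta)=\E[\bar Y_i-\bar X_i]$. Worker $i$'s utility per task is
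$b+\frac a2(\beta+g(\beta))-c_{i,H}\,\mathsf{eft}$. By \eqref{strategy},
$1-\mathsf{eft}\le(h-\beta)/h$, and by hypothesis $c_{i,H}/h\le(1-\kappa)a/2$.
So the loss per task against honesty is at least
\begin{equation}\label{loss}
\tfrac a2\bigl[\kappa(h-\beta)-|g(h)-g(\beta)|\bigr].
\end{equation}
Here $h-\beta=2d$, and $g=o(1)$ by \eqref{ltwo}. This proves the first claim.

Now suppose that $h\le1-2\kappa$. The law of $Y$ given $X$ does not depend on
$\beta$, and $\partial_\beta\log q_\mu(X)=M(\bar X_i-\beta)/(1-\beta^2)$ has
second moment $M/(1-\beta^2)$. By the Cauchy--Schwarz inequality and
\eqref{ltwo}, uniformly on $[0,h]$,
\[
|g'(\beta)|=\bigl|\E[(\bar Y_i-\bar X_i)\,\partial_\beta\log q_\mu(X)]\bigr|
\le\sqrt{o(1/M)\cdot M/(1-h^2)}=o(1).
\]
Hence $|g(h)-g(\beta)|\le o(1)\,(h-\beta)$ for $\beta\ge0$. The same bound
holds for $\beta<0$, because then $h-\beta\ge2\kappa$ and $g=o(1)$. For large
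$M$, \eqref{loss} is therefore positive for every $\beta<h$. By
\eqref{strategy}, only the honest strategy has $\beta=h$. \qed

\section{Proof for Theorem~\ref{long}}
Let $D$ be the sum of $2\PP_{k,H}-1$ over the workers $k\ne i$, so that
$D\ge2\kappa(N-1)\to\infty$. By \eqref{ltwo}, whatever strategy worker $i$
uses, the expected total payment at a step with factor $a$ is
$MNb+\frac12aM(D+o(N))$. Since $F$ is bounded, the expected reward is uniformly
within $o(MD)$ of
\[
r_0(a)=-\eta M(Nb+aD/2).
\]
The right side of \eqref{bellman} is a $\gamma$-contraction of $Q$ in the
supremum norm. With reward $r_0$, its fixed point is $r_0(a)+C$, for a number
$C$ that depends on neither $s$ nor $a$. Hence $Q(s,a)=r_0(a)+C+o(MD)$
uniformly, and for large $M$ its unique maximizer is $\min\mathcal A$. Worker
$i$ thus has no influence on the law of the scaling factors. Applying
Theorem~\ref{one} at each step, conditionally on the past and the current
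factor, completes the proof. \qed

\end{document}
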